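# An entropy dichotomy for stochastic Koopman analysis with noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman spectral analysis of a random dynamical system must remove observation noise while retaining the effects of process noise. Subspace dynamic mode decomposition achieves this when the observables span a finite-dimensional invariant subspace. In this paper, we ask whether the two noises can be separated at all without that assumption. The sensor is unknown and memoryless, and all models satisfy the rank conditions that guarantee identifiability on a finite phase space. We prove that an invertible ergodic deterministic system can be told apart from all systems with process noise, for every such sensor, if and only if its Kolmogorov–Sinai entropy is zero. If the entropy is positive, an arbitrarily small change of any sensor with a density makes the observations exactly equal in law to those of a small random perturbation of the system. The stochastic Koopman operator of the perturbation can be given any finite set of nonzero eigenvalues in the open unit disk. For Bernoulli systems, such as the cat map, it can also be made Hilbert–Schmidt. Thus even infinitely many noisy observations need not determine the Koopman spectrum or the presence of process noise.

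## I. Introduction

The Koopman operator represents a nonlinear dynamical system by a linear operator on observables, and its stochastic version does the same for systems with *process noise* [1]. Dynamic mode decomposition (DMD) [2, 3] estimates its spectrum from data. Measured data also contain *observation noise*. Both noises move the estimated eigenvalues, but only the first belongs to the dynamics.

Takeishi, Kawahara and Yairi [4] separated the two with *subspace DMD*, which needs no knowledge of the noise covariances. Wanner and Mezić [5] treated more general noisy observables. Both convergence theorems assume that the observables span a finite-dimensional invariant subspace. When there is no observation noise, methods that avoid this assumption are available [6, 7], and their computational limits have been studied [8]. In that setting the law of the data always determines the operator. With an unknown noisy sensor, it is not clear that it does.

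This is a form of the old problem of distinguishing chaos from noise [9]. If the sensor may ignore part of the state, the answer is trivially negative, because any stationary process is a coordinate of the deterministic shift on its own trajectories. Ornstein and Weiss [10] proved a deeper equivalence between Bernoulli flows and Markov processes, which holds up to a finite resolution (see also [11]). Finite Koopman models can likewise leave the entropy undetermined [12].

Rank conditions are meant to exclude such losses of information. On a finite phase space they make the whole model identifiable [13, 14]. Their infinite-dimensional form, *completeness*, is a standard hypothesis for latent variables with densities [15, 16]. Identifiability is also known within the class of additive-noise models, under tail and dependence conditions [17]. For deterministic signals, Furstenberg [18] showed that independent additive noise can be filtered out at zero entropy. Lalley [19] and Lalley and Nobel [20] showed that hyperbolic orbits can be recovered from small bounded noise but not from Gaussian noise. The latter authors asked whether estimation remains possible when noise removal is not.

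In this paper, we show that entropy decides whether the rank conditions suffice for an invertible ergodic system. At zero entropy, the observations determine the system among all random systems and sensors that satisfy these conditions (Theorem 1). At positive entropy, this fails for sensors arbitrarily close to any given sensor with a density (Theorem 2). For the cat map, one observation process then has two explanations. The Koopman spectrum of the first is the unit circle, and that of the second consists of zero and isolated eigenvalues, finitely many of which can be prescribed. The two laws agree exactly, and neither sensor ignores any part of its state. Theorem 2 is the main result. Its proof matches all multi-time statistics of two particle systems while making both sensors complete.

Section II sets up the problem. Section III contains the two theorems, and Section IV gives examples. Section V discusses related theory and limitations, and Section VI concludes.

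## II. Background

### A. Random dynamical systems and sensors

Let $(M,\mu)$ be a standard probability space. Consider a $\mu$-preserving random dynamical system $x_{t+1}=f(x_t,\omega_t)$ with i.i.d. $\omega_t$, run as a stationary Markov chain for $t\in\mathbb Z$. Its *stochastic Koopman operator*
$$Kg(x)=\mathbb E\,g(f(x,\omega))$$
is a contraction on the complex space $L^2(\mu)$. The difference $\|g\|^2-\|Kg\|^2$ is the mean conditional variance of $g(x_1)$ given $x_0$. We therefore say that the system *has process noise* if $K$ is not an isometry.

An *automorphism* $T$, that is, an invertible measure-preserving map, has a unitary Koopman operator. It is *Bernoulli* if it is isomorphic to the shift of a nonconstant i.i.d. sequence. Entropy means Kolmogorov–Sinai entropy. We use two theorems of ergodic theory.

- **Ornstein [21].** Bernoulli shifts of equal entropy, finite or infinite, are isomorphic.
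- **Austin [22].** For each $\varepsilon>0$, every ergodic automorphism is isomorphic to the direct product of a Bernoulli shift and an automorphism of entropy less than $\varepsilon$.

A *sensor* is a probability kernel $Q$ from $M$ to a standard Borel space. Given the trajectory, the observations $y_t$ are independent with laws $Q(x_t,\cdot)$. The noise may thus depend on the state and need not be additive. Writing $\nu$ for the law of $y_0$, we also regard $Q$ as the contraction
$$Q:L^2(\nu)\to L^2(\mu),\qquad Qh(x)=\int h(y)\,Q(x,dy).$$
We compare sensors by their mean total variation distance,
$$\operatorname{dist}(Q,\tilde Q)=\int\sup_A|Q(x,A)-\tilde Q(x,A)|\,d\mu(x).$$

A *model* is a pair $(K,Q)$. Two models are *equivalent* if their processes $(y_t)_{t\in\mathbb Z}$ have the same law. They are *isomorphic* if an isomorphism of their probability spaces carries one pair to the other.

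### B. Rank conditions and invariant subspaces

**Definition.** A sensor is *complete* if $Q$ has dense range. A model has *full rank* if $Q$ is complete and $K$ is injective with dense range.

Completeness says that every observable of the state can be approximated by observables that have unbiased estimators from one snapshot. Additive Gaussian noise on $M\subset\mathbb R^d$ is complete, because $Q$ multiplies each Fourier mode by a nonzero constant. The condition on $K$ prevents white observation noise from being relabeled as an extra state variable. For finite $M$, full rank means an invertible transition matrix and linearly independent observation laws, as in [14].

For $\tau\ge1$, the correlations between $y_0$ and $y_\tau$ determine
$$H_\tau=Q^*K^\tau Q. \tag{1}$$
The Gram operator $Q^*Q$ is not observed directly. The principle behind [4, 5] takes the following form.

**Proposition 1.** *Let $(K,Q)$ and $(K',Q')$ be equivalent full-rank models. If $KQg=Qh$, then $K'Q'g=Q'h$. The same holds with $K^*$ and $K'^*$. If $Qg$ is an eigenfunction of $K$, then $Q'g$ is an eigenfunction of $K'$ with the same eigenvalue.*

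*Proof.* The hypothesis gives $H_2g=H_1h$, so $Q'^*K'(K'Q'g-Q'h)=0$. The operator $Q'^*K'$ is injective. For the adjoints, use $H_1^*$ and $H_2^*$. Finally, $Qg\ne0$ implies $H_1g\ne0$, and hence $Q'g\ne0$. ∎

An eigenvalue is thus identified if its eigenfunction lies in the range of $Q$. Completeness only places the eigenfunction in the closure of that range.

## III. Separation of process noise and observation noise

We first give conditions under which a deterministic system is identified. We then construct equivalent models for every ergodic automorphism of positive entropy. The lemmas are proved in the Appendix.

### A. Systems determined by their observations

Of two different full-rank explanations of the same data, neither can assign more signal to every observable.

**Lemma 1.** *If two full-rank models are equivalent and $\|Qh\|\le\|Q'h\|$ for all $h\in L^2(\nu)$, then they are isomorphic.*

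**Theorem 1.** *Let $T$ be an automorphism with Koopman operator $K$, and let $Q$ be complete. Suppose that one of the following holds.*

*(a) $T$ has zero entropy.*

*(b) $T$ is an expansive homeomorphism of a compact set $M\subset\mathbb R^d$, and $|y_0-x_0|\le\delta_T$ almost surely, where $\delta_T>0$ is a constant depending only on $T$.*

*(c) $KQg$ belongs to the range of $Q$ for a dense set of $g\in L^2(\nu)$.*

*Then every full-rank model equivalent to $(K,Q)$ is isomorphic to it.*

*Proof.* Let $(K',Q')$ be such a model. It suffices to verify the inequality of Lemma 1 on a dense set.

Let $\mathcal Y$ be the $\sigma$-field generated by $(y_t)_{t\ne0}$. In the second model, $\mathbb E[h(y_0)\mid\mathcal Y]=\mathbb E[Q'h(x'_0)\mid\mathcal Y]$, and likewise in the first. The norm of the left side depends only on the law of the observations. Hence, if $Qh(x_0)$ is $\mathcal Y$-measurable,
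$$\|Qh\|=\big\|\mathbb E[h(y_0)\mid\mathcal Y]\big\|\le\|Q'h\|. \tag{2}$$

(a) We use an entropy argument in the spirit of [18]. Let $h$ take finitely many values and put $\hat y_t=h(y_t)$. For a finite partition $\xi$ of $M$, let $\xi_t$ be the cell containing $x_t$. With $\mathsf H$ denoting Shannon entropy,
$$\mathsf H(\hat y_1,\dots,\hat y_N)\le \mathsf H(\xi_1,\dots,\xi_N)+N\,\mathsf H(\hat y_0\mid\xi_0).$$
The first term on the right is $o(N)$. Dividing by $N$, letting $N\to\infty$, and then refining $\xi$ gives
$$\mathsf H(\hat y_0\mid\hat y_{<0})\le \mathsf H(\hat y_0\mid x_0)=\mathsf H(\hat y_0\mid x_0,\hat y_{<0}).$$
Equality must hold, so the conditional laws of $\hat y_0$ given $\hat y_{<0}$ and given $(x_0,\hat y_{<0})$ coincide. Thus $Qh(x_0)=\mathbb E[\hat y_0\mid\hat y_{<0}]$, and (2) applies.

(b) We use expansiveness as in [19, 20]. Choose $\Delta$ such that distinct orbits are at some time more than $\Delta$ apart. Choose $\delta_T\le\Delta/2$ such that $|x-x'|\le2\delta_T$ implies $|Tx-Tx'|\le\Delta$. Then $x_0$ is the only $x\in M$ with $|T^tx-y_t|\le\delta_T$ for all $t\ne0$. By compactness it depends continuously on these observations, so (2) applies.

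(c) If $KQg=Qh$, then $Qg=K^*Qh$ by unitarity. Proposition 1 gives $Q'g=K'^*Q'h$. Hence $\|Q'g\|^2=\langle g,H_1^*h\rangle=\|Qg\|^2$. ∎

### B. Process noise on particle systems

A *particle system* consists of a countable set $S$ of sites, masses $m(s)>0$, and a substochastic matrix $P$ with $mP\le m$. Its state $x\in\{0,1,\dots\}^S$ lists the number of particles at each site. In one step, each particle at $s$ independently moves to $s'$ with probability $P(s,s')$ and disappears with the remaining probability. Independent Poisson numbers of particles, with means $m-mP$, are then born. The product $\mu_m$ of Poisson laws with means $m(s)$ is invariant.

Write $m(f)=\sum_sm(s)f(s)$ and $\|f\|_*=\sup|f|+m(|f|)$. This norm dominates the norm of $\ell^2(m)$, on which $P$ is a contraction. The next lemma is a consequence of Poisson second quantization [23].

**Lemma 2.** *Let $K_P$ be the stochastic Koopman operator of a particle system. Every eigenvalue of $P$ on $\ell^2(m)$ is an eigenvalue of $K_P$. On functions of mean zero, $K_P^\tau$ has norm $\|P^\tau\|$. If $P$ is injective with dense range, so is $K_P$. If $P$ is Hilbert–Schmidt and $\|P\|<1$, then $K_P$ is Hilbert–Schmidt.*

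A *lane* is a copy of $\mathbb Z$ in $S$, of constant mass, whose only incoming or outgoing transitions are
$$P(i,i+1)=r_i\in(0,1].$$
A *lane system* consists of infinitely many lanes and a finite, possibly empty, set of further sites, called the *core*.

If there is no core and all survival probabilities $r_i$ equal one, the system is a deterministic Bernoulli shift. Its entropy is $\sum_j\varphi(m_j)$, where $m_j$ is the mass per site of lane $j$ and $\varphi(m)$ is the entropy of the Poisson law with mean $m$. The function $\varphi$ takes every positive value. By Ornstein's theorem, every Bernoulli automorphism is isomorphic to such a system.

### C. Statistics of noisy counts

A *detector family* is a countable family of functions $q_a\ge0$ on $S$ with $\|q_a\|_*<\infty$. A *word* $w=(a_1,\dots,a_k;\,t_1<\dots<t_k)$ consists of $k\ge2$ detector labels at distinct integer times, taken up to a common translation. A *subword* is obtained by keeping at least two of its entries. The *weight* of $w$ is
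$$\Phi(w)=m\Big(q_{a_1}P^{t_2-t_1}\big(q_{a_2}\cdots P^{t_k-t_{k-1}}q_{a_k}\big)\Big). \tag{3}$$
It is multilinear in the detectors and bounded by $\prod_l\|q_{a_l}\|_*$. Families $(q_a)$ and $(q_a')$ on two particle systems are *matched* if $\Phi(w)=\Phi'(w)$ for every word.

Given two such families, choose efficiencies $\beta_a>0$ such that, in both systems,
$$\sum_a\beta_aq_a\le1,\qquad \sum_a\beta_a\,m(q_a)<\infty. \tag{4}$$
In the *counting sensor* of the first system, each particle is independently registered by at most one detector. A particle at $s$ is registered by detector $a$ with probability $\beta_aq_a(s)$. Detector $a$ also receives an independent Poisson background with mean
$$b_a=\beta_a\max\{m'(q_a')-m(q_a),0\}.$$
The output is the vector $n=(n_a)$ of counts. It has finite support almost surely, so it ranges over a countable set. The second sensor is defined symmetrically.

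**Lemma 3.** *Matched families give equivalent models. If the $q_a$ span a dense subspace of $\ell^2(m)$, the counting sensor is complete.*

### D. Matching two systems

Consider two lane systems. A lane is *empty* if all detectors vanish on it. A finite detector family is *sparse* if each detector has finite support on each lane and infinitely many lanes are empty. Let $\delta_s$ denote the indicator of site $s$.

To *write* a word $w$ on an empty lane with amplitudes $c_1,\dots,c_k\ge0$ is to add $c_l\delta_{t_l}$ to $q_{a_l}$ on that lane, for each $l$. The lanes and the core contribute additively to (3). Writing $w$ therefore increases $\Phi(w)$ by
$$\kappa\,c_1\cdots c_k, \tag{5}$$
where $\kappa>0$ is the mass of the lane times $r_{t_1}r_{t_1+1}\cdots r_{t_k-1}$. The only other weights affected are those of shorter subwords of $w$. This allows small discrepancies to be removed exactly.

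**Lemma 4.** *Let $\mathcal W$ be a finite set of words, closed under subwords. In each system, reserve one empty lane for each word of $\mathcal W$. For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, $\mathcal W$ and the reserved lanes, with the following property. If $\Phi=\Phi'$ outside $\mathcal W$ and $|\Phi-\Phi'|\le\delta$ on $\mathcal W$, then the families can be matched by writing on the reserved lanes, with each detector changing by at most $\eta$ in $\|\cdot\|_*$.*

The product (5) can take any positive value while all amplitudes but one are tiny. A new detector can therefore absorb a large discrepancy at almost no cost to the old ones.

**Lemma 5.** *Let two sparse families be matched, let $s$ be a lane site of the first system, and let $\eta>0$. One can add two detectors, labeled $+$ and $-$, and increase each old detector by at most $\eta$ in $\|\cdot\|_*$, so that the families are again sparse and matched, and*
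$$q_+-q_-=\delta_s.$$
*The old detectors do not change on the cores. The same holds with the two systems exchanged.*

The lemma gives no bound on $q_+'-q_-'$. We apply it back and forth between the systems. Some observables then carry more signal in one model and some in the other, as Lemma 1 requires.

**Proposition 2.** *Let two lane systems carry matched sparse families, whose restrictions to each core span all functions on that core. For every $\eta>0$, they extend to matched countable families with dense spans in $\ell^2(m)$ and $\ell^2(m')$. Each original detector increases by at most $\eta$ in $\|\cdot\|_*$.*

*Proof.* List the lane sites of both systems as $s_1,s_2,\dots$, each appearing infinitely often. At stage $l$, apply Lemma 5 to $s_l$ with tolerance $2^{-l}\eta$. Every detector converges in $\|\cdot\|_*$. The limits are matched because (3) is continuous in this norm.

In the limit, the difference of the two detectors introduced at stage $l$ is within $2^{1-l}\eta$ of $\delta_{s_l}$, in the system containing $s_l$. Each closed span therefore contains all square-summable functions supported on lanes. By subtraction it contains the restrictions of the original detectors to the core, so it is the whole space. ∎

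### E. Systems with positive entropy

**Theorem 2.** *Let $T$ be an ergodic automorphism of $(M,\mu)$ with positive entropy and Koopman operator $K$. Let $Q_0$ be an $\mathbb R^d$-valued sensor with a Lebesgue density, $\xi$ a finite measurable partition of $M$, $\Lambda$ a finite subset of $\{0<|\lambda|<1\}$, and $\varepsilon>0$. Then there are a $\mu$-preserving random dynamical system $(x_t')$ on $M$, with stochastic Koopman operator $K'$, and sensors $Q,Q'$ with densities, such that:*

1. *The models $(K,Q)$ and $(K',Q')$ have full rank and are equivalent.*
2. *Both sensors are within distance $\varepsilon$ of $Q_0$. With probability at least $1-\varepsilon$, the points $x_1'$ and $Tx_0'$ lie in the same cell of $\xi$.*
3. *The second system has process noise, and every $\lambda\in\Lambda$ is an eigenvalue of $K'$.*
4. *If $T$ is Bernoulli, then $K'$ is Hilbert–Schmidt and has norm less than one on functions of mean zero.*

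*Proof.* We may assume $\varepsilon<1$, and it suffices to prove assertion 2 with $4\varepsilon$.

*Step 1: coordinates.* By Austin's theorem, $T$ is the product of a Bernoulli shift of positive entropy and an automorphism $R$. If $T$ is Bernoulli, take $R$ to act on one point. Represent the Bernoulli factor by deterministic lanes $j=1,2,\dots$. A point of $M$ is then a pair $(x,z)$, where $x$ is a particle configuration and $z$ is the state of $R$.

Let $V_N=\{(i,j):|i|\le N,\ j\le N\}$. Let $Q_N(x_{V_N},z;\cdot)$ be the conditional expectation of $Q_0$ given $(x_{V_N},z)$. Apply martingale convergence to the density of $Q_0$ and to the cells of $\xi$. We obtain $N\ge2$ such that $\operatorname{dist}(Q_N,Q_0)<\varepsilon$, and such that the cell of $\xi$ agrees with a function of $(x_{V_{N-1}},z)$ outside a set of measure $\varepsilon$. Put $V=V_N$.

*Step 2: the eigenvalues.* For $\lambda\in\Lambda$, choose an odd $L$ such that $\lambda$ lies strictly inside the polygon spanned by the $L$th roots of unity. With $\zeta=e^{2\pi\mathrm i/L}$, we can write
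$$\lambda=\rho\big((1-\alpha)\zeta^k+\alpha\zeta^{k+1}\big),\qquad 0<\rho<1,\quad 0\le\alpha\le1.$$
On the cycle $\mathbb Z/L$, let a particle advance by $k$ with probability $\rho(1-\alpha)$ and by $k+1$ with probability $\rho\alpha$. This circulant matrix has norm $\rho$ and eigenvalues $\rho\zeta^{lk}(1-\alpha+\alpha\zeta^l)$. They include $\lambda$, and none is zero because $L$ is odd. The disjoint union $C$ of these cycles, with mass $m_0$ at each site, will be the core of the second system. Put $q_c'=\delta_c$ for $c\in C$.

The first system imitates the core deterministically. Consider each path $\gamma=(c_0,\dots,c_\ell)$, $\ell\ge0$, in a cycle whose product $p_\gamma$ of transition probabilities is positive. Give it a deterministic *path lane* of mass $m_0(1-\rho)^2p_\gamma$. On this lane set $q_c(i)=1$ if $0\le i\le\ell$ and $c_i=c$, and set $q_c(i)=0$ otherwise.

The rows and columns of the cycle's matrix sum to $\rho$. Hence the $p_\gamma$ of all paths ending at a given site sum to $(1-\rho)^{-1}$, as do those of all paths starting there. To compute the weight of a word, cut each path at the first and last position of the word. The two outer sums cancel the factor $(1-\rho)^2$, and the middle sum is the weight in the core. Thus $(q_c)$ and $(q_c')$ are matched. In the same way, $m(q_c)=m_0$.

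Comparison with the geometric law gives $\varphi(m)\le m(1+m)-m\log m$. Moreover, $|\log p_\gamma|=O(\ell)$, and the $p_\gamma$ of length $\ell$ in one cycle sum to $L\rho^\ell$. The total entropy of the path lanes therefore tends to zero with $m_0$. Fix $m_0$ so that it is less than $\sum_{j>N}\varphi(m_j)$.

By Ornstein's theorem, we may replace the lanes $j>N$ by the path lanes together with infinitely many *spare* deterministic lanes that supply the remaining entropy. This change of coordinates leaves $z$ and the first $N$ lanes untouched, so Step 1 remains valid. We take the result as the first lane system.

*Step 3: the random system and the detectors.* The second lane system consists of the first $N$ lanes with their original masses, the core $C$, and infinitely many spare lanes of mass one. A step between two sites of $V$ has survival probability $1-\sigma$, where $\sigma\in(0,1/2)$ is chosen below. All other survival probabilities are fixed numbers in $(0,1/2]$ whose squares have a finite total sum.

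The matrix $P'$ is the direct sum of the core matrix and weighted shifts with positive weights. It is injective with dense range, it is Hilbert–Schmidt, and $\|P'\|<1$.

Add detectors $q_v=\delta_v$ and $q_v'=\delta_v$ for $v\in V$. Words mixing labels from $V$ and $C$ have weight zero in both systems. The words in labels from $V$ with nonzero weight form a finite set closed under subwords, and their weights differ by $O(\sigma)$.

Given $\eta>0$, choose $\sigma\le\eta$ so small that Lemma 4 applies with tolerance $\eta/2$. Here we reserve spare lanes, which do not depend on $\sigma$. Then apply Proposition 2 with tolerance $\eta/2$. We obtain matched families with dense spans, in which $q_v-\delta_v$ and $q_v'-\delta_v$ are nonnegative and have norm at most $\eta$.

Set $\beta_v=(1+2|V|\eta)^{-1}$ for $v\in V$. Then $\sup\sum_{v\in V}\beta_vq_v<1$ in both systems, so the other efficiencies can be chosen to satisfy (4). The count $n_v$ differs from $x_v$ only if detector $v$ misses a particle at $v$, registers a particle elsewhere, or receives a background count. In both systems,
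$$\mathbb P(n_V\ne x_V)\le\sum_{v\in V}\big[(1-\beta_v)m(v)+2\eta\big]. \tag{6}$$
Fix $\eta$ so that the right side and $2\eta\sum_{v\in V}m(v)$ are both less than $\varepsilon$.

*Step 4: the sensors.* Let $z$ evolve by $R$ in both systems, independently of the particles. Choose a ball $D\subset\mathbb R^d$ whose mean $Q_N$-probability is less than $\varepsilon$, and a disjoint ball $D'$. Choose sets $A_1,A_2,\dots$ whose indicators span a dense subspace of the $L^2$ space of $z$. Partition $D$ into sets $D_{n,j,e}$ of positive volume, indexed by count vectors $n$, integers $j\ge1$, and $e\in\{0,1\}$.

Given $(n,z)$, produce an output as follows.

- With probability $1-\varepsilon$, draw from $Q_N(n_V,z;\cdot)$. If the draw lies in $D$, replace it by a uniform point of $D'$.
- With probability $\varepsilon$, select $j$ with probability $2^{-j}$ and output a uniform point of $D_{n,j,e}$, where $e=1_{A_j}(z)$.

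Composing this rule with the two counting sensors defines $Q$ and $Q'$, which have densities. By Lemma 3, the process $(n_t,z_t)$ has the same law in both systems. The two models are therefore equivalent.

Both sensors are complete. Indeed,
$$Q1_{D_{n,j,1}}(x,z)=\varepsilon2^{-j}\,\mathbb P(n\mid x)\,1_{A_j}(z).$$
These products have dense span by Lemma 3, and the same argument applies to $Q'$. By (6) and the choice of $D$, each output can be coupled with a draw from $Q_N(x_V,z;\cdot)$ with failure probability at most $3\varepsilon$.

*Step 5: conclusion.* In both systems, the configurations outside the first $N$ lanes form a nonatomic standard probability space. Identify these two spaces by any measure isomorphism. The second model now lives on $(M,\mu)$, with $x_V$ and $z$ unchanged, and both sensors are within $4\varepsilon$ of $Q_0$.

The states $x_1'$ and $Tx_0'$ have the same coordinate $z$. Their counts on $V_{N-1}$ differ only through a death or birth along a step inside $V$. This has probability at most $2\sigma\sum_{v\in V}m(v)<\varepsilon$. Both states have law $\mu$, so by Step 1 they lie in different cells with probability at most $3\varepsilon$. This proves assertion 2.

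Finally, $K'$ is the tensor product of $K_{P'}$ and the unitary Koopman operator of $R$. Lemma 2 and Step 3 show that it is injective with dense range, and they give assertions 3 and 4. ∎

**Corollary 1.** *For an ergodic automorphism $T$, the following are equivalent.*

*(i) $T$ has zero entropy.*

*(ii) For every complete sensor on $T$, every equivalent full-rank model is isomorphic to the given one.*

*(iii) For every complete sensor on $T$, no equivalent full-rank model has process noise.*

*(iv) For every complete sensor on $T$, every equivalent full-rank model has the same Koopman spectrum as $T$.*

*Proof.* Theorem 1 shows that (i) implies (ii), which implies (iii) and (iv). If (i) fails, Theorem 2 with nonempty $\Lambda$ contradicts both (iii) and (iv), since the spectrum of $K$ lies on the unit circle. ∎

*Remark.* Any algorithm has the same output distribution under the two models of Theorem 2, at every sample size. Hence no choice of dictionary, delay length, or order of limits gives a consistent estimator of the Koopman spectrum on the class of full-rank models. This remains true if the sensor is known to within any positive accuracy in $\operatorname{dist}$.

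## IV. Examples

### A. The cat map with Gaussian noise

The cat map on the two-torus is Bernoulli [24], and its Koopman spectrum is the unit circle. Let $Q_0$ add Gaussian noise modulo one. Then $Q_0$ rescales the Fourier modes and $K$ permutes them, so Theorem 1(c) identifies the model.

This identifiability is unstable. Apply Theorem 2 with $\Lambda=\{0.9\,\mathrm i\}$, the damped eigenvalue used in the experiments of [4]. After an arbitrarily small change of $Q_0$, the data also come from a full-rank random system with a square-integrable transition density. That system has a spectral gap and an isolated eigenvalue at $0.9\,\mathrm i$.

### B. Entropy and spectral gap

Proposition 2, started with no detectors, and Lemma 3 make any two lane systems without cores equivalent under complete sensors.

**Corollary 2.** *Any two Bernoulli automorphisms admit complete sensors that make them equivalent. For any $r,r'\in(0,1]$, there are equivalent full-rank models whose Koopman operators have spectral radii $r$ and $r'$ on functions of mean zero.*

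*Proof.* For the first statement, represent both automorphisms by deterministic lanes. For the second, use constant survival probabilities $r$ and $r'$ and apply Lemma 2. ∎

For automorphisms observed through complete sensors, the data thus determine whether the entropy vanishes, but in general they do not determine its positive value. Taking $r,r'<1$ shows that the spectrum can be ambiguous even when process noise is known to be present.

### C. Linear dynamics with additive Gaussian noise

The ambiguity also occurs in the infinite-dimensional version of the linear model of [4]. On $S=\mathbb Z\times\mathbb N$ with unit masses, consider the stationary system
$$x_{t+1}(i+1,j)=r_{ij}\,x_t(i,j)+\sqrt{1-r_{ij}^2}\;e_t(i,j).$$
The $e_t(i,j)$ are independent standard Gaussian variables, as are the coordinates of $x_t$ at each fixed time. The covariance of $\sum_sf(s)x_0(s)$ and $\sum_sg(s)x_\tau(s)$ is $\langle f,P^\tau g\rangle$ for real $f,g\in\ell^2$.

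In the first system take $r_{ij}=1$, which is pure transport. In the second take square-summable $r_{ij}\in(0,1)$. Proposition 2 supplies matched families with dense spans. Let $B$ and $B'$ be the matrices with rows $\beta_aq_a$ and $\beta_aq_a'$. For sufficiently small $\beta_a>0$, both are Hilbert–Schmidt and injective on $\ell^2$. Observe
$$y_t=Bx_t+w_t,\qquad y_t'=B'x_t'+w_t',$$
where the noises are Gaussian, white in time, and independent of the states, with covariances $I+B'B'^*$ and $I+BB^*$, respectively.

The covariances of the observations agree at lag zero by this choice. They agree at all other lags because words of length two are matched. The two Gaussian processes therefore have the same law. Yet the first dynamics is unitary and has no process noise, while the second is compact and has process noise in every coordinate.

## V. Discussion

### A. Relation to realization theory

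In infinite dimension, minimal realizations of one linear transfer function need not be similar [25, 26]. This is the closest linear antecedent of Theorem 2. Those realizations have separate input and output operators and need not be probabilistic. Here the same $Q$ appears on both sides of (1), both $K$ and $Q$ must be probability kernels, and the statistics of all orders must agree. Theorem 1 shows that these constraints can force uniqueness.

If both competing Koopman operators are assumed compact, their nonzero eigenvalues do agree. By completeness, these are exactly the nonzero poles of $Q^*K(\lambda-K)^{-1}Q$, which continues the series $\sum_{\tau\ge1}\lambda^{-\tau}H_\tau$. Theorem 2 shows that compactness cannot in general be checked from the data. The same pole can be an eigenvalue of a random system and a resonance of a deterministic one.

### B. Limitations

The sensors of Theorem 2 are built from measure isomorphisms. On a smooth phase space they are only measurable in the state, and they are close to $Q_0$ on average rather than uniformly. We do not know whether the ambiguity can occur for a hyperbolic map with a smooth complete sensor. We have shown that ambiguous sensors are dense, but not that they are typical.

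Corollary 1 concerns invertible systems. Theorem 1 also requires the sensor noise to be independent of the process noise, whereas [4] permits a contemporaneous correlation between them. Theorem 2 holds without using such a correlation.

## VI. Conclusion

We have determined which ergodic automorphisms are identified by every complete noisy sensor: exactly those of zero entropy. At positive entropy, exact invariance, or expansiveness with small bounded noise, still gives identifiability. However, arbitrarily small changes of a sensor with a density can destroy it. An extension of subspace DMD beyond invariant subspaces therefore needs structural information about the dynamics or the sensor in addition to rank conditions.

## References

[1] I. Mezić, Nonlinear Dyn. **41**, 309 (2005).

[2] C. W. Rowley, I. Mezić, S. Bagheri, P. Schlatter, and D. S. Henningson, J. Fluid Mech. **641**, 115 (2009).

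[3] P. J. Schmid, J. Fluid Mech. **656**, 5 (2010).

[4] N. Takeishi, Y. Kawahara, and T. Yairi, Phys. Rev. E **96**, 033310 (2017); arXiv:1705.04908.

[5] M. Wanner and I. Mezić, *Robust approximation of the stochastic Koopman operator*, arXiv:2011.00078.

[6] M. J. Colbrook and A. Townsend, Commun. Pure Appl. Math. **77**, 221 (2024).

[7] M. J. Colbrook, Q. Li, R. V. Raut, and A. Townsend, Nonlinear Dyn. **112**, 2037 (2024).

[8] M. J. Colbrook, I. Mezić, and A. Stepanenko, *Limits and powers of Koopman learning*, arXiv:2407.06312.

[9] M. Cencini, M. Falcioni, E. Olbrich, H. Kantz, and A. Vulpiani, Phys. Rev. E **62**, 427 (2000).

[10] D. S. Ornstein and B. Weiss, Bull. Amer. Math. Soc. **24**, 11 (1991).

[11] C. Werndl, Stud. Hist. Philos. Mod. Phys. **40**, 232 (2009).

[12] *On the dynamical information contained in finite Koopman models*, arXiv:2612.09023.

[13] E. S. Allman, C. Matias, and J. A. Rhodes, Ann. Statist. **37**, 3099 (2009).

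[14] E. Gassiat, A. Cleynen, and S. Robin, Stat. Comput. **26**, 61 (2016); arXiv:1306.4657.

[15] Y. Hu and S. M. Schennach, Econometrica **76**, 195 (2008).

[16] Y. Hu and M. Shum, J. Econometrics **171**, 32 (2012).

[17] E. Gassiat, S. Le Corff, and L. Lehéricy, J. Mach. Learn. Res. **21** (2020); arXiv:1902.01070.

[18] H. Furstenberg, Math. Systems Theory **1**, 1 (1967).

[19] S. P. Lalley, Ann. Statist. **27**, 461 (1999).

[20] S. P. Lalley and A. B. Nobel, *Denoising deterministic time series*, arXiv:nlin/0604052.

[21] D. S. Ornstein, Adv. Math. **4**, 337 (1970); **5**, 339 (1970).

[22] T. Austin, Publ. Math. IHÉS **128**, 1 (2018); arXiv:1705.00302.

[23] D. Surgailis, Probab. Math. Statist. **3**, 217 (1984).

[24] Y. Katznelson, Israel J. Math. **10**, 186 (1971).

[25] J. W. Helton, J. Funct. Anal. **16**, 15 (1974).

[26] D. Z. Arov, M. A. Kaashoek, and D. R. Pik, J. Operator Theory **55**, 393 (2006).

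## Appendix: Proofs of the lemmas

### 1. Proof of Lemma 1

The map $Q'h\mapsto Qh$ extends to a contraction $J:L^2(\mu')\to L^2(\mu)$ with dense range. By (1) and completeness, $K'^\tau=J^*K^\tau J$ for $\tau\ge1$. Comparing $\tau=1$ and $\tau=2$ gives
$$J^*K(JJ^*-I)KJ=0.$$
Since $J^*K$ is injective and $KJ$ has dense range, $JJ^*=I$. Since $K'=J^*KJ$ is injective, so is $J$. Thus $J$ is unitary, with $JK'=KJ$, $JQ'=Q$, and $J1=1$.

Let $\mathsf M_u$ denote multiplication by $u$. For bounded $h$, the law of three consecutive observations gives
$$Q'^*K'\mathsf M_{Q'h}K'Q'=Q^*K\mathsf M_{Qh}KQ=Q'^*K'J^*\mathsf M_{Qh}JK'Q'.$$
By full rank, $\mathsf M_{Q'h}=J^*\mathsf M_{Qh}J$. In other words, $J(uv)=Ju\cdot Jv$ for $u=Q'h$.

Such $u$ are dense. For bounded $v$, both sides are continuous from $u\in L^2$ into $L^1$, so the identity holds for all $u$. In particular, $J$ maps indicators to indicators and preserves their measures and intersections. Being onto, it induces an isomorphism of measure algebras. On standard probability spaces, this comes from a point isomorphism. ∎

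### 2. Proof of Lemma 2

For $\|f\|_*<\infty$, put $\Pi_f(x)=\prod_s(1+f(s))^{x_s}$. The Poisson law and the independence of the particles give
$$\mathbb E\,\Pi_f=e^{m(f)},\qquad \Pi_f\Pi_g=\Pi_{f+g+fg},\qquad K_P\Pi_f=e^{m(f)-m(Pf)}\Pi_{Pf}. \tag{7}$$
The functions $\mathcal E_f=e^{-m(f)}\Pi_f$ therefore satisfy
$$\langle\mathcal E_f,\mathcal E_g\rangle=e^{\langle f,g\rangle},\qquad K_P\mathcal E_f=\mathcal E_{Pf}.$$
Their span is dense, by uniqueness of generating functions in finitely many coordinates. Hence $\mathcal E_f\mapsto\bigoplus_{k\ge0}f^{\otimes k}/\sqrt{k!}$ identifies $L^2(\mu_m)$ with the symmetric Fock space over $\ell^2(m)$. Under this identification, $K_P$ is the direct sum of the symmetric tensor powers of $P$, and $k=0$ corresponds to the constants.

This proves the statements on eigenvalues, norms, injectivity and range. If $P$ is Hilbert–Schmidt with singular values $s_i\le\|P\|<1$, then
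$$\|K_P\|_{\mathrm{HS}}^2=\prod_i(1-s_i^2)^{-1}<\infty.\qquad∎$$

### 3. Proof of Lemma 3

For a finitely supported vector $u$ with entries in $[-1,0]$, put $f_u=\sum_au_a\beta_aq_a$. Then
$$\mathbb E\Big[\prod_a(1+u_a)^{n_a}\,\Big|\,x\Big]=e^{\sum_ab_au_a}\,\Pi_{f_u}(x). \tag{8}$$
Take such vectors $u_1,\dots,u_N$ and write $f_t=f_{u_t}$. Define $g_{N+1}=0$ and $g_t=f_t+(1+f_t)Pg_{t+1}$. Conditioning backward in time with (7) gives
$$\log\mathbb E\prod_{t=1}^N\Pi_{f_t}(x_t)=\sum_{t=1}^N\big[m(g_t)-m(Pg_{t+1})\big]=\sum_{t=1}^Nm(f_t+f_tPg_{t+1}).$$
Expanding the recursion shows that the logarithm of the joint generating function of the counts is
$$\sum_{t,a}u_{t,a}\big(b_a+\beta_am(q_a)\big)+\sum_{k\ge2}\ \sum_{t_1<\dots<t_k}\ \sum_{a_1,\dots,a_k}\Phi(a_1,\dots,a_k;t_1,\dots,t_k)\prod_{l=1}^k\beta_{a_l}u_{t_l,a_l}.$$
In both systems, the coefficient in the first sum is $\beta_a\max\{m(q_a),m'(q_a')\}$. The second sums agree by matching. Hence the models are equivalent.

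Now suppose that the $q_a$ have dense span and that $F$ is orthogonal to the range of the sensor. For any finite set of labels, the function $u\mapsto\mathbb E[\bar F\mathcal E_{f_u}]$ is entire. It vanishes on a real cube by (8), so it vanishes identically. Since $f\mapsto\mathcal E_f$ is continuous in the $\ell^2(m)$ norm, $F$ is orthogonal to every $\mathcal E_f$. Thus $F=0$. ∎

### 4. Proof of Lemma 4

Treat the words of $\mathcal W$ in order of nonincreasing length. Suppose the current word $w$ has length $k$ and its two weights differ by $\Delta\ge0$. Write $w$ on its reserved lane in the system with the smaller weight, with all amplitudes equal to $(\Delta/\kappa)^{1/k}$.

By (5), this matches $w$. It otherwise affects only shorter words of $\mathcal W$, which have not yet been treated. After finitely many steps, all words are matched. By induction over these steps, every discrepancy and amplitude is bounded by a function of $\delta$ that tends to zero and depends only on $\mathcal W$ and the reserved lanes. ∎

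### 5. Proof of Lemma 5

Start with $q_+=\delta_s$, $q_-=0$, and $q_+'=q_-'=0$. A *pattern* is a word in the old labels and a symbol $\star$ that occurs exactly once. For a pattern $p$, let $p^\pm$ be the word obtained by replacing $\star$ with $\pm$.

A particle visits $s$ at most once, and the finitely many old detectors have finite support on the lane of $s$. Hence only finitely many words are now unmatched, and all have the form $p^+$. Let $\mathcal P$ consist of these patterns and all their subwords containing $\star$. Let $\mathcal W$ consist of their subwords not containing $\star$. Both sets are finite. In each system, reserve a distinct empty lane for every element of $\mathcal P\cup\mathcal W$.

Fix $\theta\in(0,1)$ and treat the patterns in order of nonincreasing length. For the current pattern $p$, of length $k$, do the following.

1. Write $p$ on its lane in the first system, with amplitude $\theta$ at each old label. At the position of $\star$, add the same amplitude $c\ge0$ to both $q_+$ and $q_-$. Both $\Phi(p^\pm)$ increase by $\kappa\theta^{k-1}c$. Choose $c$ so large that $\Phi(p^\pm)\ge\Phi'(p^\pm)$ for both signs.
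2. Write $p$ on its lane in the second system, again with amplitude $\theta$ at each old label. At the position of $\star$, add to $q_\pm'$ the amplitude
$$c_\pm'=\frac{\Phi(p^\pm)-\Phi'(p^\pm)}{\kappa'\theta^{k-1}}\ge0.$$

These operations match $p^+$ and $p^-$ and preserve $q_+-q_-=\delta_s$. On each lane the new detectors occupy at most one site, so every word with two new labels still has weight zero. The other words affected either come from shorter patterns of $\mathcal P$ or belong to $\mathcal W$. At the end, all words outside $\mathcal W$ are therefore matched.

The weights of words in $\mathcal W$ do not involve the possibly large amplitudes $c$ and $c_\pm'$. They have changed by $O(\theta^2)$, and the old detectors have changed by $O(\theta)$ in $\|\cdot\|_*$. The constants depend only on $\mathcal P$ and the reserved lanes.

Choose $\theta$ so small that the latter changes are at most $\eta/2$ and Lemma 4 applies to $\mathcal W$ with tolerance $\eta/2$. That lemma writes only old labels and completes the matching. Only finitely many lane sites have been changed, so the families remain sparse and the cores are untouched. ∎
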